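# First-Order Wasserstein Convergence of Riemannian Score-Based Generative Models for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian score-based generative models (RSGMs) produce samples on a manifold by running a geodesic random walk along a learned score. Known guarantees for this sampler have order $1/2$ in the step size. They require either smooth data and a constant exponential in the time horizon, or early stopping. We prove Wasserstein bounds for every data distribution on a compact manifold, with an $\mathrm L^2$-accurate clipped score and no early stopping. The local geometry enters only through a bound on the sectional curvature. With $N$ steps on a cubic time grid, the discretization error is $\tilde O(1/N)$. With a constant step $\gamma$ in dimension $d$, its leading term is $d\sqrt\gamma$, uniformly in the horizon, and we show that this is optimal in both $d$ and $\gamma$. For smooth positive data, the unmodified sampler has discretization error $O(\gamma)$, again uniformly in the horizon. The main tool is an integration by parts formula on the tangent bundle, which replaces heat kernel expansions.

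## 1 Introduction

Score-based generative models turn noise into data by simulating the time-reversal of a diffusion. De Bortoli et al. (2022) carried this construction over to Riemannian manifolds. On a compact manifold their noising process is a Brownian motion, and its time-reversal is simulated with a Geodesic Random Walk (GRW). They consider a smooth positive data density $p_0$, a score network with uniform error $\mathtt M$, a horizon $T$ and a step $\gamma$. Their convergence theorem bounds the distance from the output law $q_0$ to $p_0$:

$$\mathbf W_1(q_0,p_0)\le C_*\big(\mathrm e^{-\lambda_1T}+\sqrt{T/2}\,\mathtt M+\mathrm e^{T}\gamma^{1/2}\big).\tag{1}$$

Here $\lambda_1$ is the spectral gap and $C_*$ is not explicit.

The strongest later guarantee that we know for this sampler is due to Xu et al. (2026). They allow arbitrary data and $\mathrm L^2$ score errors, and they remove the factor $\mathrm e^T$. Their bound is in total variation and concerns the noised law $p_\delta$ at an early stopping time $\delta$. Its discretization term is $\sqrt{\gamma T}\,\mathrm{poly}(d,1/\delta)$, with constants depending on the injectivity radius and on two derivatives of the curvature.

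In this work we show that the GRW sampler converges at first order, and that it reaches the data distribution itself without any regularity assumption. We also determine its worst-case error for a constant step. Table 1 summarizes the results.

| Result | Data | Local geometry used | Distance, target | Discretization error |
|---|---|---|---|---|
| De Bortoli et al. (2022) | smooth, positive | implicit | $\mathbf W_1$, $p_0$ | $\mathrm e^T\sqrt\gamma$ |
| Xu et al. (2026) | any | injectivity radius, curvature and two derivatives | TV, $p_\delta$ | $\sqrt{\gamma T}\,\mathrm{poly}(d,1/\delta)$ |
| Theorem 1, uniform grid | any | sectional curvature | $\mathbf W_1$, $p_0$ | $d\sqrt\gamma+Dd\Gamma\gamma$ |
| Theorem 1, cubic grid | any | sectional curvature | $\mathbf W_1$, $p_0$ | $d\big(\sqrt{(d+\log N)T}+D\Gamma T\big)/N$ |
| Theorem 3 | smooth, positive | implicit | $\mathbf W_1$ and TV, $p_0$ | $\gamma$ |
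| Theorem 4, uniform grid | any | sectional curvature | TV, $p_\delta$ | $d(1/\delta+\Gamma)\gamma$ |

*Table 1: Guarantees for the GRW sampler. $D$ is the diameter. The curvature parameter $\Gamma$, defined in (3), vanishes on flat manifolds.*

## 2 Riemannian Score-based Generative Modelling

Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, with dimension $d$, distance $\rho$, diameter $D$ and normalized volume $\mu$. We identify measures with their densities with respect to $\mu$.

**Noising process.** Let $P_t=\mathrm e^{t\Delta/2}$ be the semigroup of Brownian motion, with density $p_{t|0}(y|x)$. Given a probability measure $p_0$, we write $p_t=p_0P_t$ and $s_t=\nabla\log p_t$. The uniform mixing time is

$$t_{\mathrm{mix}}=\inf\Big\{t>0:\ \sup_{x,y}|p_{t|0}(y|x)-1|\le 1/2\Big\}.$$

We let $\lambda_1$ be the spectral gap of $-\Delta/2$, so that $\|p_T-\mu\|_{\mathrm{TV}}\le\mathrm e^{-\lambda_1(T-t_{\mathrm{mix}})}$. Thus $\mathrm e^{-\lambda_1T}$ is the mixing rate of the noising process, which is its role in the proof of (1).

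**Sampler.** Fix a grid $0=t_0<\dots<t_N=T$ with steps $\gamma_k=t_k-t_{k-1}$, and measurable vector fields $\hat s_k$ approximating $s_{t_k}$. The sampler of De Bortoli et al. (2022), indexed here by noise level, is

$$Y_N\sim\mu,\qquad Y_{k-1}=\exp_{Y_k}\big[\gamma_k\hat s_k(Y_k)+\sqrt{\gamma_k}\,Z_k\big],\tag{2}$$

where $Z_k$ is a fresh standard Gaussian vector in $\mathrm T_{Y_k}\mathcal M$. We denote by $q_k$ the law of $Y_k$. The score errors are

$$e_k=\|\hat s_k-s_{t_k}\|_{\mathrm L^2(p_{t_k})},\qquad\varepsilon_n^2=\sum_{n<k\le N}\gamma_ke_k^2 .$$

A uniform error $\mathtt M$ gives $\varepsilon_n\le\sqrt T\,\mathtt M$.

## 3 Convergence of RSGMs on compact manifolds

The following assumption holds on every compact manifold for some $K$, and serves to name this constant.

**Assumption A1.** The sectional curvatures of $\mathcal M$ lie in $[-K,K]$.

We set

$$\kappa=Kd,\qquad\Gamma=\kappa+\kappa^2\min(T,t_{\mathrm{mix}}).\tag{3}$$

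Throughout, $C$ and $c$ denote positive universal constants. They do not depend on the manifold, its dimension, the data, the network or the grid.

### 3.1 Arbitrary data

An $\mathrm L^2(p_t)$ bound does not say where the network sends samples that have strayed from $p_t$. We therefore cap its norm. The *clipped sampler* is (2) with $\hat s_k(x)$ replaced by its projection onto the centred ball of radius

$$\Lambda_k=10\sqrt{(d+\log k)(1/t_k+\kappa)} .$$

The errors $e_k$ and $\varepsilon_n$ still refer to the network before clipping.

**Theorem 1.** *Assume A1. Let $t_k=T(k/N)^\beta$ with $\beta\in\{1,3\}$. For every probability measure $p_0$ on $\mathcal M$, the clipped sampler satisfies*

$$\mathbf W_1(q_0,p_0)\le CD\Big(\|p_T-\mu\|_{\mathrm{TV}}+\varepsilon_d+\frac{d\,\Gamma T}{N}\Big)+CR_\beta,$$

*where*

$$R_1=d\sqrt{T/N},\qquad R_3=\frac{d\sqrt{(d+\log N)T}}{N}.$$

The proof is given in App. F. On the uniform grid, $T/N=\gamma$ and the discretization error is bounded uniformly in $T$. No accuracy is required of the network during the last $d$ steps.

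On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ we have $\Gamma=0$ and $t_{\mathrm{mix}}=O(\log 2d)$. On the unit sphere with $d\ge2$ we have $t_{\mathrm{mix}}=O(d^{-1}\log d)$ (Saloff-Coste, 1994), so $\Gamma=O(d\log d)$. In both cases, $\tilde O(dD/\epsilon)$ steps on the cubic grid give an error of at most $\epsilon+CD\varepsilon_d$, for every data distribution.

The last step of (2) adds noise of size $\sqrt{d\gamma}$, so one might hope to replace $R_1$ by $\sqrt{d\gamma}$. This is not possible.

**Theorem 2.** *Let $\mathcal M=\mathbb T^d$ and let $j\ge1$ be an integer. Suppose that at most $cd$ of the times $t_1,\dots,t_N$ lie in $(0,j^{-2}]$. Then there is a smooth positive density $p_0$ for which the sampler with the exact score, clipped or not, satisfies*

$$\mathbf W_1(q_0,p_0)\ge\frac{\sqrt d}{600\,j}.$$

The proof is given in App. H. For the uniform grid, take $j=\lceil(cd\gamma)^{-1/2}\rceil$. Theorems 1 and 2 then show that, for all $d$ and $\gamma$ and all large enough $T$, the clipped sampler with the exact score on $\mathbb T^d$ satisfies

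$$c\min(d\sqrt\gamma,\sqrt d)\le\sup_{p_0}\mathbf W_1(q_0,p_0)\le C\min(d\sqrt\gamma,\sqrt d).$$

### 3.2 Smooth data

We now return to the setting of (1), with a constant step and no clipping.

**Theorem 3.** *Let $p_0$ be smooth and positive, let $t_k=k\gamma$, and suppose that $|\hat s_k(x)-s_{t_k}(x)|\le\mathtt M$ for all $k$ and $x$. There is a constant $C_*$, depending only on $\mathcal M$ and $p_0$, such that the sampler (2) satisfies*

$$\|q_0-p_0\|_{\mathrm{TV}}\le C_*\big(\mathrm e^{-\lambda_1T}+\sqrt T\,\mathtt M+\gamma\big),\tag{4}$$

$$\mathbf W_1(q_0,p_0)\le C_*\big(\mathrm e^{-2\lambda_1T}+(1+\sqrt{\gamma T})\,\mathtt M+\gamma\big).\tag{5}$$

The proof is given in App. G. Compared with (1), the term $\mathrm e^T\gamma^{1/2}$ becomes $\gamma$. The factor $\sqrt T$ disappears when $\gamma\le1/T$, and the mixing rate of the noising process is squared. If $\lambda_1$ in (1) is read as the gap of $-\Delta$, the first terms of (1) and (5) agree.

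### 3.3 Total variation with early stopping

The next result is used in the proof of Theorem 1. It needs no clipping and no regularity of the network.

**Theorem 4.** *Assume A1 and let $1\le n\le N$. Let $h:(0,\infty)\to(0,\infty)$ be nondecreasing, with $h(t)/t$ nonincreasing and $\gamma_k\le h(t_k)$ for all $k>n$. For every probability measure $p_0$, the sampler (2) satisfies*

$$\|q_n-p_{t_n}\|_{\mathrm{TV}}\le\|p_T-\mu\|_{\mathrm{TV}}+C\varepsilon_n+Cd\Big(\int_{t_n}^{2T}\frac{h(t)}{t^2}\,\mathrm dt+\Gamma h(T)\Big).$$

The proof is given in App. E. Write $\delta=t_n$. On a uniform grid, the last term is at most $Cd\gamma(1/\delta+\Gamma)$. On a geometric grid with $N$ steps from $\delta$ to $T$, it is at most

$$C\,\frac dN\,\log(T/\delta)\,\{\log(2T/\delta)+\Gamma T\}.$$

This improves the step count of Xu et al. (2026) from $\epsilon^{-2}$ to $\epsilon^{-1}$, and from polynomial to polylogarithmic in $1/\delta$, under weaker assumptions.

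## 4 Related work

**Diffusions on manifolds.** Cheng et al. (2022) and Zhan and Sugiyama (2026) prove bounds of order $1/2$ for GRWs by coupling. The proof of (1) builds on the former. Bharath et al. (2025) obtain weak order one for Langevin diffusions with smooth test functions. Guan et al. (2026) study Riemannian flow matching, which uses a different sampler.

Xu et al. (2026) compare the GRW with a diffusion from each starting point, using a parametrix for the heat kernel. We instead average over the starting point and use the invariance of the Liouville measure under the geodesic flow (Lemma 9 and Proposition 10). This gives first order and avoids the injectivity radius and derivatives of the curvature.

**Euclidean score-based models.** Li and Yan (2024) prove a rate $\tilde O(d/N)$ in total variation with early stopping, and Jain and Zhang (2025) prove its analogue in relative entropy. We take two ideas from Jain and Zhang. One is to view a sampling step as a longer step of the probability flow followed by forward noising. The other is to control the acceleration of that flow through the decay of moments of the score.

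Weighting the error at each noise level by the distance left to travel goes back to Oko et al. (2023). The proof of (5) uses the backward equation method of Talay and Tubaro (1990). Wasserstein bounds under structural conditions on the target appear in Arsenyan et al. (2025) and Koike (2026). Growth conditions or projections of the network are also used by Xu et al. (2026) and Zhou (2026).

**Lower bounds.** Xun and Price (2026) use a random codebook of random size to show that any sampler needs $\tilde\Omega(\sqrt d)$ queries to an inexact score. A further accuracy-dependent bound is given in arXiv:2612.31494. Theorem 2 uses the same kind of codebook. It concerns only the sampler (2), but holds with the exact score.

## 5 Discussion and limitations

We have shown that simulating Brownian motion by a GRW is compatible with first-order convergence of RSGMs, even for singular data and without early stopping. Our proofs use a two-sided bound on the sectional curvature, and we do not claim that the dependence on $\Gamma$ is optimal. Theorem 1 uses clipping, whereas Theorems 3 and 4 do not. The lower bound is proved on the torus. It matches Theorem 1 on the uniform grid. On the cubic grid, it shows that order $d$ steps are necessary, but not that the rate $1/N$ is optimal. Non-compact manifolds with Langevin noising are not treated.

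---

# Supplementary material

## A Organization of the supplementary

App. B fixes notation and collects elementary facts. App. C bounds moments of the score along the heat flow. App. D compares a GRW step with the heat semigroup, and is the core of the argument. Theorems 4, 1, 3 and 2 are then proved in Apps. E, F, G and H respectively.

## B Notation and preliminaries

We write $\nu[g]=\int g\,\mathrm d\nu$ and $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_{0\le g\le1}|\nu[g]-\nu'[g]|$. For tensors, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ is the operator norm. The letter $Z$ denotes a standard Gaussian vector in the relevant tangent space.

Given a step $\gamma$ and a vector field $b$, define the Markov kernels

$$G^b(x,\cdot)=\mathcal L\big(\exp_x[b(x)+\sqrt\gamma Z]\big),\qquad S^b(x,\cdot)=P_\gamma\big(\exp_x[b(x)],\cdot\big).$$

Step $k$ of (2) has kernel $Q_k=G^{\gamma_k\hat s_k}$, with step $\gamma_k$.

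### B.1 Classical results

Under A1 we have $\mathrm{Ric}\ge-\kappa$. We use the following three facts.

**(F1)** $\mathrm{Lip}(P_tg)\le\mathrm e^{\kappa t/2}\,\mathrm{Lip}(g)$ (Bakry et al., 2014, Section 3.2). In particular, smooth test functions suffice in the dual formula for $\mathbf W_1$.

**(F2)** The log-Harnack inequality (Wang, 2010) gives

$$\mathrm{KL}(P_t(x,\cdot)\,|\,P_t(y,\cdot))\le\tfrac12(1/t+\kappa)\rho(x,y)^2 .$$

By Pinsker's inequality, $|\nabla P_tg|\le t^{-1/2}$ whenever $0\le g\le1$ and $\kappa t\le1$.

**(F3)** Let $K>0$, and let $u$ be the unit initial direction of a minimizing geodesic from $x$ to $o$. Put $r=\sqrt K\rho(o,x)$. Toponogov's theorem (Cheeger and Ebin, 1975, Theorem 2.2) gives, for every nonzero $v\in\mathrm T_x\mathcal M$,

$$\cosh\big(\sqrt K\rho(o,\exp_xv)\big)\le\cosh r\,\cosh(\sqrt K|v|)-\sinh r\,\sinh(\sqrt K|v|)\,\langle u,v/|v|\rangle .$$

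### B.2 Changing a Markov kernel

Given a probability measure $p$ and a kernel $Q$, let $V_Q(g)=p[Q(g^2)-(Qg)^2]$ be the average conditional variance of $g$. If $0\le g\le1$, then $V_Q(g^2)\le4V_Q(g)$.

**Lemma 5.** *Suppose that $\int\mathrm{KL}(Q(x,\cdot)|Q'(x,\cdot))\,\mathrm dp(x)\le\zeta$. Then for $0\le g\le1$,*

$$|pQ[g]-pQ'[g]|\le2\sqrt{\zeta V_Q(g)}+\zeta,\qquad V_{Q'}(g)\le2V_Q(g)+2\zeta .$$

*Proof.* Fix $x$, and let $\nu,\nu'$ be densities of $Q(x,\cdot),Q'(x,\cdot)$ with respect to a common measure. Put $\theta=\sqrt{\nu'}-\sqrt\nu$, so that $\int\theta^2\le\mathrm{KL}(\nu|\nu')$. Put $\bar g=g-Qg(x)\in[-1,1]$. Then

$$\int g(\nu'-\nu)=\int\bar g\,(2\theta\sqrt\nu+\theta^2),\qquad\int\bar g^2\nu'\le2\int\bar g^2\nu+2\int\theta^2 .$$

Integrate in $x$ and apply the Cauchy–Schwarz inequality. ∎

### B.3 Jacobi fields

Fix $(x,v)\in\mathrm T\mathcal M$. Along the geodesic $r\mapsto\exp_x(rv)$, $r\in[0,1]$, identify tangent spaces by parallel transport. Define four linear maps through Jacobi fields $J$:

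- $Au=J(1)$, where $J(0)=0$ and $J'(0)=u$. This is the differential of $\exp_x$ at $v$.
- $A_0u=J(1)$, where $J(0)=u$ and $J'(0)=0$.
- $Bu=J(0)$ and $B_1u=J'(0)$, where $J(1)=J'(1)=u$.

All four solve initial value problems, so conjugate points and the cut locus play no role.

**Lemma 6.** *Let $\chi(v)=2K|v|^2\cosh(\sqrt K|v|)$. Then*

$$\max\{\|A-\mathrm{Id}\|,\ \|A_0-\mathrm{Id}\|,\ \|B\|,\ \|B_1-\mathrm{Id}\|\}\le\chi(v),\qquad(A-B_1^*)v=0 .$$

*Let $\Theta=\exp(2|Z|/\sqrt d)$. Then $\mathbb E\Theta^4\le C$, and if $K|b|^2\le4$ and $\kappa\tau\le1$,*

$$\chi(b+\sqrt\tau Z)\le C(K|b|^2+\kappa\tau)\,\Theta.\tag{6}$$

*Proof.* By A1, $|J''|\le K|v|^2|J|$. Comparison with the scalar equation gives

$$|J(r)|\le\cosh(\sqrt K|v|)\,(|J(r_0)|+|J'(r_0)|),\qquad r,r_0\in[0,1].$$

Hence $|J''|\le\chi(v)|u|$ for each of the fields above, and Taylor's formula gives the four bounds. Next, $Av=v$. Also $\langle B_1u,v\rangle=\langle u,v\rangle$, because $\langle J',v\rangle$ is constant. Thus $(A-B_1^*)v=0$.

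For $v=b+\sqrt\tau Z$ we have $K|v|^2\le2K|b|^2+2\kappa\tau|Z|^2/d$ and $\sqrt K|v|\le2+|Z|/\sqrt d$. This gives (6). Finally, $\Theta^4\le\exp(64+|Z|^2/(4d))$, whose expectation is at most $C$. ∎

**Lemma 7.** *Let $\kappa\gamma\le1$.*

*(a) If $K|b(x)|^2\le1$, then $\mathbf W_1(G^b(x,\cdot),G^{b'}(x,\cdot))\le C|b(x)-b'(x)|$ for any $b'$.*

*(b) $\mathrm{Lip}(G^0f)\le(1+C\kappa\gamma)\,\mathrm{Lip}(f)$.*

*(c) Let $Y$ be the endpoint of a driftless GRW started at $o$, whose steps sum to $t$ with $\kappa t\le1$. Then $\mathbb E\rho(o,Y)^2\le2dt$.*

*Proof.* (a) Use the same $Z$ for both kernels. If $K|b-b'|^2\le1$, integrate $\|A\|\le1+\chi$ along the segment between the two tangent vectors and use (6). Otherwise, the expected distance is at most

$$|b|+|b'|+2\sqrt{\gamma d}\le|b-b'|+4K^{-1/2}\le5|b-b'| .$$

(b) Transport $Z$ in parallel along a unit speed minimizing geodesic between the two starting points. The endpoint of the step moves at speed at most $\|A_0\|\le1+\chi(\sqrt\gamma Z)$. Now use (6).

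(c) We may assume $K>0$, since $K=0$ can be replaced by any small positive value. As $\mathbb E|Z|^{2j}\le d^j(2j-1)!!$, we have $\mathbb E\cosh(\sqrt{K\gamma}|Z|)\le\mathrm e^{\kappa\gamma/2}$. The last term in (F3) is odd in $v$. Iterating (F3) therefore gives $\mathbb E\cosh(\sqrt K\rho(o,Y))\le\mathrm e^{\kappa t/2}\le1+\kappa t$. Conclude with $\cosh r\ge1+r^2/2$. ∎

## C Moments of the score along the heat flow

In this section, $\mathbb E$ and $\|\cdot\|_m$ refer to $p_t$. Define

$$w_t=\partial_t\log p_t,\qquad\alpha_t=\nabla_{s_t}s_t-2\nabla w_t,\qquad a(t)=\|s_t\|_4^2+\|w_t\|_2 .$$

**Lemma 8.** *For any probability measure $p_0$, any $t>0$ and any $0<r<r'$:*

*(a) $\|s_t\|_m^2\le(d+2m)(1/t+\kappa)$ for every even $m\ge4$.*

*(b) $a(t)\le Cd(1/t+\kappa)\,\mathrm e^{-t/(4t_{\mathrm{mix}})}$.*

*(c) $\|\nabla s_t\|_2^2\le4a(t)^2+\kappa a(t)$.*

*(d) $\int_r^{r'}\|\alpha_t\|_2^2\,\mathrm dt\le C(1+\kappa r')\sup_{[r,r']}a^2$.*

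*Proof.* We may assume $p_0\ne\mu$. Then $p_t$ is smooth, positive and nonconstant for all $t>0$. Let $\mathcal A=\frac12\Delta+\langle s,\nabla\cdot\rangle$. Integration by parts gives $\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi=\mathbb E(\partial_t-\mathcal A)\varphi$ for smooth $\varphi$. From $2w=\operatorname{div}s+|s|^2$ and Bochner's formula,

$$(\partial_t-\mathcal A)|s|^2=-|\nabla s|^2-\mathrm{Ric}(s,s),\qquad(\partial_t-\mathcal A)w=0.\tag{7}$$

The second identity and $w=\Delta p/(2p)$ give

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ew^2=-\mathbb E|\nabla w|^2,\qquad\mathbb Ew^2=-\tfrac12\mathbb E\langle s,\nabla w\rangle.\tag{8}$$

(a) Let $y=\mathbb E|s|^m$, $I_1=\mathbb E[|s|^{m-2}|\nabla s|^2]$ and $I_2=\mathbb E[|s|^{m-4}|\nabla_ss|^2]$. By (7) and the chain rule,

$$y'\le-\tfrac m2\{I_1+(m-2)I_2\}+\tfrac m2\kappa y.\tag{9}$$

Moreover,

$$\mathbb E|s|^{m+2}=-\mathbb E\operatorname{div}(|s|^ms)\le(\mathbb E|s|^{m+2})^{1/2}\big(\sqrt{dI_1}+m\sqrt{I_2}\big).$$

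Since $m^2/(m-2)\le2m$, this yields

$$y^{1+2/m}\le\mathbb E|s|^{m+2}\le(d+2m)\{I_1+(m-2)I_2\}.$$

Hence $z=y^{-2/m}$ satisfies $z'\ge(d+2m)^{-1}-\kappa z$. It follows that $(d+2m)z(t)\ge\int_0^t\mathrm e^{-\kappa\tau}\mathrm d\tau\ge(1/t+\kappa)^{-1}$.

(b) By (8), $y=\mathbb Ew^2$ satisfies $4y^2\le-y'\|s\|_2^2$. Integrating $(1/y)'$ over $[t/2,t]$ and using (a) gives $y(t)\le Cd(1/t+\kappa)/t$. Thus $a(t)\le Cd(1/t+\kappa)$, which proves the claim for $t\le t_{\mathrm{mix}}$.

For $t\ge t_{\mathrm{mix}}$ we have $1/2\le p_t\le3/2$. By the spectral theorem, $\mu[|\nabla p_t|^2]$ and $\mu[(\partial_tp_t)^2]$ decay at rate at least $2\lambda_1$. So $\|s_t\|_2^2$ and $\|w_t\|_2^2$ are at most $3\mathrm e^{-2\lambda_1(t-t_{\mathrm{mix}})}$ times their values at $t_{\mathrm{mix}}$. With $\|s\|_4^4\le\|s\|_2\|s\|_6^3$ and (a), we obtain

$$a(t)\le Cd(1/t_{\mathrm{mix}}+\kappa)\,\mathrm e^{-\lambda_1(t-t_{\mathrm{mix}})/2}.$$

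Applying $P_{t_{\mathrm{mix}}}$ to a first eigenfunction shows that $\lambda_1t_{\mathrm{mix}}\ge\log2$. The claim follows because $(\log2)/2>1/4$.

(c) By (7), $\frac{\mathrm d}{\mathrm dt}\mathbb E|s|^2=-\mathbb E|\nabla s|^2-\mathbb E\,\mathrm{Ric}(s,s)$. Direct differentiation and (8) show that the same derivative equals $\mathbb E[w|s|^2]-4\mathbb Ew^2$. Hence $\|\nabla s\|_2^2\le4\|w\|_2^2+\|w\|_2\|s\|_4^2+\kappa\|s\|_2^2$.

(d) Integrate (9) with $m=4$, and the first identity in (8), over $[r,r']$. ∎

## D Comparison of a geodesic step with the heat semigroup

Let $p$ be a smooth positive probability density, let $s=\nabla\log p$, and let $b$ be a smooth vector field. Draw $X\sim p$ and set, for $\tau\ge0$,

$$W=\sqrt\tau Z,\qquad X_\tau=\exp_X[b(X)+W].$$

Below, $s$, $b$ and $\nabla b$ are evaluated at $X$. The quantities $A$, $A_0$, $B$, $B_1$ and $\chi$ are evaluated at $(X,b+W)$.

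### D.1 An integration by parts formula

The next lemma shows that the law of $X_\tau$ solves the heat equation with an additional drift, which vanishes in the flat case.

**Lemma 9.** *For $\tau>0$, $\varphi\in\mathrm C^\infty(\mathcal M)$ and $\psi\in\mathrm C^1(\mathcal M)$,*

$$\mathbb E\Big[\psi(X)\Big\{2\frac{\mathrm d}{\mathrm d\tau}\varphi(X_\tau)-\Delta\varphi(X_\tau)\Big\}\Big]=\mathbb E\big[\psi(X)\langle\xi,\nabla\varphi(X_\tau)\rangle\big]+\mathbb E\big\langle\nabla\psi(X),B\nabla\varphi(X_\tau)\big\rangle,$$

*where*

$$\xi=\tau^{-1}(A-B_1^*)W+B^*\{s+\tau^{-1}(\nabla b)^*W\}.$$

*Proof.* With respect to the Liouville measure on $\mathrm T\mathcal M$, the pair $(X,b+W)$ has density

$$\varrho(x,v)\propto p(x)\exp\big(-|v-b(x)|^2/(2\tau)\big).$$

Consider the vector field on $\mathrm T\mathcal M$ whose horizontal and vertical components above $y$ both equal $\nabla\varphi(y)$. The flow of its horizontal part covers the gradient flow of $\varphi$ and is isometric on fibres. The flow of its vertical part translates each fibre. Its divergence is therefore $\Delta\varphi(y)$.

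Let $\Xi$ be the pullback of this field by the time-one geodesic flow. This flow preserves the Liouville measure, and its differential maps $(J(0),J'(0))$ to $(J(1),J'(1))$ (Paternain, 1999, Chapter 1). Hence

$$\operatorname{div}\Xi(x,v)=\Delta\varphi(\exp_xv),$$

and $\Xi$ has horizontal and vertical components $(Bu,B_1u)$, where $u=\nabla\varphi(\exp_xv)$.

The density $\varrho$ has Gaussian decay in $v$, while $\Xi$ grows at most exponentially. The divergence theorem thus gives

$$-\mathbb E[\psi(X)\Delta\varphi(X_\tau)]=\mathbb E\langle\nabla\psi(X),Bu\rangle+\mathbb E\Big[\psi(X)\big\{\langle s,Bu\rangle-\tau^{-1}\langle W,B_1u-\nabla_{Bu}b\rangle\big\}\Big].$$

It remains to add the contribution of $2\frac{\mathrm d}{\mathrm d\tau}\varphi(X_\tau)=\tau^{-1}\langle AW,u\rangle$. ∎

### D.2 The comparison inequality

We bound the error by the conditional variance of the test function under the walk itself. These variances will almost telescope when we sum over steps.

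**Proposition 10.** *There is a universal $c_0\in(0,1]$ with the following property. Suppose that, for some $\gamma>0$ and $a\ge0$,*

$$\kappa\gamma\le c_0,\qquad\gamma a\le1,\qquad\|s\|_{\mathrm L^4(p)}^2\le a,\qquad\gamma\|\nabla s\|_{\mathrm L^2(p)}^2\le5a,$$

*and that $K|b|^2\le c_0$, $|b|\le\gamma|s|$ and $|\nabla b|\le\gamma|\nabla s|$ everywhere. Set $\zeta=\kappa^2\gamma^3a$ and $\eta=\kappa\gamma^2a$. Then, for every measurable $g$ with $0\le g\le1$,*

$$|pG^b[g]-pS^b[g]|\le C\Big(\sqrt{\zeta V_{G^b}(g)}+\eta\Big),\qquad V_{S^b}(g)\le C\big(V_{G^b}(g)+\eta\big).\tag{10}$$

*Moreover, $\mathbf W_1(pG^b,pS^b)\le C\sqrt{\gamma\zeta}$.*

*Proof.* Note that $\zeta\le\eta$. By approximation in $\mathrm L^2(pG^b+pS^b)$, we may take $g$ smooth. Until $c_0$ is fixed in Step 3, no constant depends on it. For $\tau\in[0,\gamma]$ put

$$g_\tau=P_{\gamma-\tau}g,\qquad u_\tau=\nabla g_\tau(X_\tau),$$

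and let

$$\mathcal E=\int_0^\gamma\mathbb E|u_\tau|^2\,\mathrm d\tau,\qquad\mathcal R=\sqrt{\zeta\mathcal E}+\eta .$$

*Step 1: size of the additional drift.* By Lemma 6, $(A-B_1^*)W=-(A-B_1^*)b$. With $L=|(\nabla b)^*Z|+|\nabla b|$, it follows that $|\xi|\le2\bar\xi$, where

$$\bar\xi=\chi\,\big\{\tau^{-1}\min(|W|,|b|)+|s|+\tau^{-1/2}L\big\}.$$

Insert (6). Bound the minimum by $|b|$ in the part containing $\kappa\tau$, and by $|W|$ in the part containing $K|b|^2$. This gives $\bar\xi\le C(\xi_1+\xi_2)$, with

$$\xi_1=\Theta\,\kappa\gamma\,(|s|+\gamma^{-1/2}L),\qquad\xi_2=\Theta\,K\gamma^2|s|^2\,\tau^{-1/2}(|Z|+\sqrt\gamma|s|+L).$$

Gaussian moment bounds give $\mathbb E[\Theta^2L^2\mid X]\le C\gamma^2|\nabla s|^2$. By the hypotheses,

$$\mathbb E\xi_1^2\le\frac{C\zeta}\gamma,\qquad\mathbb E\xi_2\le\frac{CK\gamma^2a\,(\sqrt d+\sqrt{\gamma a})}{\sqrt\tau}\le\frac{C\eta}{\sqrt\tau}.\tag{11}$$

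We use Cauchy–Schwarz for $\xi_1$, and the bound $|u_\tau|\le(\gamma-\tau)^{-1/2}$ from (F2) for $\xi_2$. Since $\int_0^\gamma\{\tau(\gamma-\tau)\}^{-1/2}\mathrm d\tau=\pi$,

$$\int_0^\gamma\mathbb E\big[\bar\xi\,|u_\tau|\big]\,\mathrm d\tau\le C\mathcal R.\tag{12}$$

*Step 2: first and second moments.* We have $(\partial_\tau+\frac12\Delta)g_\tau=0$ and $(\partial_\tau+\frac12\Delta)g_\tau^2=|\nabla g_\tau|^2$. Apply Lemma 9 with $\psi=1$ to $g_\tau$ and to $g_\tau^2$, and integrate in $\tau$. With $U=\mathbb Eg(X_\gamma)^2-\mathbb Eg_0(X_0)^2$, (12) gives

$$|pG^b[g]-pS^b[g]|\le C\mathcal R,\qquad|U-\mathcal E|\le C\mathcal R.\tag{13}$$

*Step 3: from $U$ to the conditional variance.* Let $\psi_\tau(x)=\mathbb E[g_\tau(X_\tau)\mid X=x]\in[0,1]$. Then $\psi_0(X)=g_0(X_0)$ and $\psi_\gamma=G^bg$. Lemma 9 with $\psi=\psi_\tau$ and $\varphi=g_\tau$ gives

$$U-V_{G^b}(g)=p[\psi_\gamma^2]-p[\psi_0^2]=\int_0^\gamma\mathbb E\big[\psi_\tau(X)\langle\xi,u_\tau\rangle+\langle\nabla\psi_\tau(X),Bu_\tau\rangle\big]\,\mathrm d\tau .$$

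To differentiate $\psi_\tau$, move $x$ while transporting $Z$ in parallel. This gives

$$\nabla\psi_\tau(X)=\mathbb E[A_0^*u_\tau\mid X]+(\nabla b)^*\,\mathbb E[A^*u_\tau\mid X].$$

By Gaussian integration by parts, $\mathbb E[A^*u_\tau\mid X]=\tau^{-1/2}\mathbb E[g_\tau(X_\tau)Z\mid X]$, which has norm at most $\tau^{-1/2}$. By (6), $\mathbb E[\chi^2\mid X]\le Cc_0^2$. The conditional Cauchy–Schwarz inequality then yields

$$\mathbb E|\langle\nabla\psi_\tau(X),Bu_\tau\rangle|\le Cc_0\,\mathbb E|u_\tau|^2+\mathbb E\big[\chi\,\tau^{-1/2}|\nabla b|\,|u_\tau|\big].$$

The last term is at most $\mathbb E[\bar\xi|u_\tau|]$. By (12), $|U-V_{G^b}(g)|\le Cc_0\mathcal E+C\mathcal R$.

Fix $c_0$ so that $Cc_0\le1/2$ in this inequality. With (13), we get $\mathcal E\le2V_{G^b}(g)+C\sqrt{\zeta\mathcal E}+C\eta$. Since $\mathcal E$ is finite and $\zeta\le\eta$,

$$\mathcal E\le C(V_{G^b}(g)+\eta),\qquad\mathcal R\le C\Big(\sqrt{\zeta V_{G^b}(g)}+\eta\Big).$$

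*Step 4: conclusion.* The first bound in (10) now follows from (13). For the second, write

$$V_{S^b}(g)=U+pS^b[g^2]-pG^b[g^2].$$

Use $U\le\mathcal E+C\mathcal R$, and apply the first bound to $g^2$.

Finally, let $g$ be any smooth $1$-Lipschitz function. Then $|u_\tau|\le C$ by (F1). Lemma 9 with $\psi=1$ and (11) give $|pG^b[g]-pS^b[g]|\le C(\sqrt{\gamma\zeta}+\sqrt\gamma\,\eta)$. As $\eta^2=\gamma a\,\zeta\le\zeta$, the Wasserstein bound follows. ∎

## E Convergence in total variation

Call step $k$ *admissible* if

- $\kappa\gamma_k\le c_0$ and $\gamma_ka(t_k)\le1$;
- $2\gamma_k\le t_k$, and $(t,x)\mapsto p_t(x)$ is smooth and positive on $[t_k-2\gamma_k,t_k]\times\mathcal M$.

The second condition always holds when $2\gamma_k<t_k$. For an admissible step, set

$$\zeta_k=\gamma_k^2\int_{t_k-2\gamma_k}^{t_k}\|\alpha_t\|_2^2\,\mathrm dt+\kappa\gamma_k^3\,a(t_k)\{a(t_k)+\kappa\},$$

$$\bar\zeta_k=\zeta_k+\gamma_ke_k^2,\qquad\eta_k=\kappa\gamma_k^2\,a(t_k).$$

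We write $V_k$ for $V_{Q_k}$ with $p=p_{t_k}$.

### E.1 One step

**Proposition 11.** *If step $k$ is admissible, then for $0\le g\le1$,*

$$|p_{t_k}Q_k[g]-p_{t_{k-1}}[g]|\le C\Big(\sqrt{\bar\zeta_kV_k(g)}+\bar\zeta_k+\eta_k\Big),$$

*and $\mathbf W_1(p_{t_k}Q_k,p_{t_{k-1}})\le C\sqrt{\gamma_k\bar\zeta_k}$.*

*Proof.* We drop the index $k$ and write $p=p_t$, $s=s_t$. We pass from $Q$ to an exact kernel $S$ through $G^b$ and $S^b$, where

$$b=\gamma s\,(1+K\gamma^2|s|^2/c_0)^{-1/2}.$$

The field $b$ is the image of $\gamma s$ under a smooth radial $1$-Lipschitz map of each tangent space. Together with Lemma 8(c), this shows that the hypotheses of Proposition 10 hold with $a=a(t)$.

We also have $|b-\gamma s|\le C\sqrt K\gamma^2|s|^2$. Comparing Gaussians in the tangent space,

$$\int\mathrm{KL}(Q(x,\cdot)|G^b(x,\cdot))\,\mathrm dp(x)\le\frac{p[|\gamma\hat s-b|^2]}{2\gamma}\le C\bar\zeta.\tag{14}$$

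To define $S$, let $(x_r)_{r\in[0,\gamma]}$ solve $\dot x_r=s_{t-2r}(x_r)$ with $x_0=x$. Since $\partial_rp_{t-2r}=-\operatorname{div}(p_{t-2r}s_{t-2r})$, we have $x_r\sim p_{t-2r}$ when $x\sim p$. The kernel $S(x,\cdot)=P_\gamma(x_\gamma,\cdot)$ therefore satisfies $pS=p_{t-\gamma}$.

The covariant acceleration of $x_r$ is $\alpha_{t-2r}(x_r)$. Put $\Omega=\int_0^\gamma|\alpha_{t-2r}(x_r)|\,\mathrm dr$, so that $|\dot x_r|\le|s(x)|+\Omega$. We claim that

$$\rho(x_\gamma,\exp_xb)\le C\gamma\Omega+C\sqrt K\gamma^2|s(x)|^2.\tag{15}$$

Suppose first that $\sqrt K\gamma(|s|+\Omega)\le1$. The curve $r\mapsto\exp_{x_r}[(\gamma-r)\dot x_r]$ joins $\exp_x(\gamma s)$ to $x_\gamma$. Its velocity is $(\gamma-r)A\,\alpha_{t-2r}(x_r)$, because the Jacobi field with initial data $(\dot x_r,-\dot x_r)$ vanishes at time one. By Lemma 6, $\|A\|\le C$ along this curve and along the segment from $\gamma s$ to $b$. This gives (15).

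In the remaining case, use $\rho(x_\gamma,\exp_xb)\le2\gamma(|s|+\Omega)$. Either $\Omega\ge|s|$ or $2\sqrt K\gamma|s|>1$, and (15) follows in both situations.

By (F2) and (15),

$$\int\mathrm{KL}(S^b(x,\cdot)|S(x,\cdot))\,\mathrm dp(x)\le\frac1\gamma\int\rho(x_\gamma,\exp_xb)^2\,\mathrm dp(x)\le C\bar\zeta.\tag{16}$$

Apply in turn Lemma 5 with (14), Proposition 10, and Lemma 5 with (16). The variances $V_{G^b}(g)$ and $V_{S^b}(g)$ are at most $C(V_Q(g)+\bar\zeta+\eta)$. So each of the three differences is at most $C(\sqrt{\bar\zeta V_Q(g)}+\bar\zeta+\eta)$.

For the Wasserstein bound, use in turn Lemma 7(a) with (14), Proposition 10, and (F1) with (16). ∎

### E.2 Summing the errors

**Proposition 12.** *If all steps $k>n$ are admissible, then*

$$\|q_n-p_{t_n}\|_{\mathrm{TV}}\le\|p_T-\mu\|_{\mathrm{TV}}+C\varepsilon_n+C\Big(\sum_{k>n}\zeta_k\Big)^{1/2}+C\sum_{k>n}\eta_k .$$

*Proof.* Let $\bar\zeta=\sum_{k>n}\bar\zeta_k$ and $\eta=\sum_{k>n}\eta_k$. We may assume that both are at most one. Take $0\le g_n\le1$, and define $g_k=Q_kg_{k-1}$ and $V=\sum_{k>n}V_k(g_{k-1})$. Telescoping gives

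$$V=p_{t_n}[g_n^2]-p_T[g_N^2]+\sum_{k>n}(p_{t_k}Q_k-p_{t_{k-1}})[g_{k-1}^2].$$

Apply Proposition 11 to each $g_{k-1}^2$, then Cauchy–Schwarz. We get $V\le1+C(\sqrt{\bar\zeta V}+\bar\zeta+\eta)$, so $V\le C$. Applying Proposition 11 to each $g_{k-1}$ now gives

$$|p_T[g_N]-p_{t_n}[g_n]|\le C\Big(\sqrt{\bar\zeta V}+\bar\zeta+\eta\Big)\le C\Big(\sqrt{\bar\zeta}+\eta\Big).$$

Since $q_n[g_n]=\mu[g_N]$, the result follows. ∎

**Lemma 13.** *Let $h$ be as in Theorem 4 and let $\mathcal I_r=\{k:r<t_k\le2r\}$. Suppose that $\gamma_k\le\min(h(t_k),t_k/4)$ for all $k\in\mathcal I_r$. Then*

$$\Big(\sum_{k\in\mathcal I_r}\zeta_k\Big)^{1/2}+\sum_{k\in\mathcal I_r}\eta_k\le Cd\,\frac{h(r)}r\,(1+\kappa r)^2\,\mathrm e^{-r/(16t_{\mathrm{mix}})}.$$

*Proof.* For $k\in\mathcal I_r$ we have $\gamma_k\le\bar h:=2h(r)$ and $[t_k-2\gamma_k,t_k]\subset[r/2,2r]$. Also $\sum_{\mathcal I_r}\gamma_k\le2r$.

Fix $t$. If $t\in[t_k-2\gamma_k,t_k]$, then $[t_{k-1},t_k]\subset[t-\bar h,t+2\bar h]$. So the sum of $\gamma_k^2$ over such $k$ is at most $3\bar h^2$. With $\bar a=\sup_{[r/2,2r]}a$, Lemma 8(d) gives

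$$\sum_{\mathcal I_r}\zeta_k\le C\bar h^2(1+\kappa r)\,\bar a(\bar a+\kappa),\qquad\sum_{\mathcal I_r}\eta_k\le2\kappa r\,\bar h\,\bar a .$$

Conclude with $\bar a\le Cd\,r^{-1}(1+\kappa r)\,\mathrm e^{-r/(8t_{\mathrm{mix}})}$, from Lemma 8(b). ∎

### E.3 Proof of Theorem 4

Let $\mathcal D=d\big(\int_{t_n}^{2T}h(t)t^{-2}\mathrm dt+\Gamma h(T)\big)$. We may assume that $\mathcal D$ is below a small universal constant, since otherwise the claim is trivial.

For every $r>0$ we have $h(r)/r\le2\int_r^{2r}h(t)t^{-2}\mathrm dt$. Hence $d\gamma_k(1/t_k+\kappa)\le2\mathcal D$ for $k>n$. By Lemma 8(b), these steps are admissible and satisfy $\gamma_k\le t_k/4$.

Sum Lemma 13 over $r=2^jt_n<T$, $j\ge0$. The total is at most

$$Cd\sum_r\frac{h(r)}r+Cd\,\kappa^2h(T)\sum_rr\,\mathrm e^{-r/(16t_{\mathrm{mix}})}.$$

The last sum is at most $C\min(T,t_{\mathrm{mix}})$, so the total is at most $C\mathcal D$. Proposition 12 concludes the proof. ∎

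## F Proof of Theorem 1

In this section $Q_k$ and $q_k$ refer to the clipped sampler. Set

$$\mathsf E=\|p_T-\mu\|_{\mathrm{TV}}+\varepsilon_d+\frac{d\Gamma T}N,\qquad\omega_k=\min(1,d/k),\qquad\Sigma=\sum_{k\ge1:\ \kappa t_k\le1}\gamma_k\Lambda_k\omega_k .$$

Since $\mathbf W_1\le D$, we may assume that $\mathsf E$ is below a small universal constant.

Let $h(t)=\beta T^{1/\beta}t^{1-1/\beta}/N$. Then $\gamma_k\le\beta t_k/k=h(t_k)\le\beta T/N$. Consequently $\kappa\gamma_k\le c_0$ for all $k$. By Lemma 8(b), there is a universal $C_1\ge1$ such that every step $k>C_1d$ is admissible and has $\gamma_k\le t_k/4$.

*Step 1: the cost of clipping.* Choose an even $m$ between $4(d+\log k)$ and $6(d+\log k)$. Lemma 8(a) gives $\|s_{t_k}\|_m^2\le0.13\,\Lambda_k^2\le\mathrm e^{-2}\Lambda_k^2$. Hence

$$\|(|s_{t_k}|-\Lambda_k)_+\|_2^2\le\Lambda_k^{2-m}\|s_{t_k}\|_m^m\le\Lambda_k^2\,\mathrm e^{-4d}k^{-4}.$$

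Projection onto a ball is $1$-Lipschitz, so the clipped network has errors

$$\tilde e_k\le e_k+\Lambda_k\,\mathrm e^{-2d}k^{-2}.\tag{17}$$

As $\gamma_j\Lambda_j^2\le200(d+\log j)$, we get $(\sum_{j>k}\gamma_j\tilde e_j^2)^{1/2}\le\varepsilon_k+C/k$. Also $\int_{t_k}^\infty h(t)t^{-2}\mathrm dt=\beta^2/k$. Theorem 4 for $k\ge d$, and the trivial bound for $k<d$, now give

$$\delta_k:=\|q_k-p_{t_k}\|_{\mathrm{TV}}\le C(\mathsf E+\omega_{k+1}),\qquad0\le k\le N.\tag{18}$$

*Step 2: a decomposition along the driftless walk.* Let $\ell\in\{0,\dots,N\}$ be the largest index such that

$$\kappa t_\ell\le1\qquad\text{and}\qquad\sum_{k\le\ell}\gamma_k\Lambda_k\le D.$$

Let $n=\min(\ell,\lceil C_1d\rceil)$. We will use that, for every $k$,

$$\sqrt{d\,t_k}\le\sum_{j\le k}\gamma_j\Lambda_j.\tag{19}$$

Let $G_k$ be the driftless kernel with step $\gamma_k$. Given a smooth $1$-Lipschitz function $f_0$, define

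$$f_k=G_kf_{k-1},\qquad r_k=(Q_k-G_k)f_{k-1}.$$

For $k\le\ell$, Lemma 7 gives $\mathrm{Lip}(f_k)\le C$ and $\|r_k\|_\infty\le C\gamma_k\Lambda_k$. Since $Q_kf_{k-1}=f_k+r_k$, telescoping yields

$$\begin{aligned}(q_0-p_0)[f_0]={}&(q_\ell-p_{t_\ell})[f_\ell]+\sum_{n<k\le\ell}(q_k-p_{t_k})[r_k]+\sum_{n<k\le\ell}(p_{t_k}Q_k-p_{t_{k-1}})[f_{k-1}]\\&+\sum_{k\le n}q_k[r_k]+\big(p_{t_n}[f_n]-p_0[f_0]\big).\end{aligned}$$

*Step 3: the five terms.*

(i) The first term is at most $CD\delta_\ell$. There are three cases.

- If $\ell=N$, then $\delta_\ell\le\mathsf E$.
- If $\ell<N$ and $\kappa t_{\ell+1}>1$, then $\omega_{\ell+1}\le d\kappa t_{\ell+1}/(\ell+1)\le d\kappa T/N\le\mathsf E$.
- Otherwise $\kappa t_{\ell+1}\le1$ and $D<\sum_{k\le\ell+1}\gamma_k\Lambda_k$, so $D\omega_{\ell+1}\le\Sigma$.

By (18), the first term is at most $C(D\mathsf E+\Sigma)$ in every case.

(ii) By (18) and the definition of $\ell$, the second term is at most $C\sum_{k\le\ell}\gamma_k\Lambda_k\delta_k\le C(D\mathsf E+\Sigma)$.

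(iii) The third sum is empty unless $n=\lceil C_1d\rceil$. In that case, Proposition 11 bounds it by

$$C\sum_{n<k\le\ell}\big(\gamma_k\tilde e_k+\sqrt{\gamma_k\zeta_k}\big).$$

By (17) and (19), $\sum\gamma_k\tilde e_k\le\sqrt{t_\ell}\,\varepsilon_d+\Sigma\le D\mathsf E+\Sigma$. Apply Cauchy–Schwarz and Lemma 13 on each block $\mathcal I_r$ with $r=2^jt_n<t_\ell$. Since $\kappa r\le1$,

$$\sum_{n<k\le\ell}\sqrt{\gamma_k\zeta_k}\le Cd\sum_r\frac{h(r)}{\sqrt r}.$$

This geometric sum is at most $Cd\,(T/N)/\sqrt{t_n}$ if $\beta=1$, and at most $Cd\sqrt T/N$ if $\beta=3$. Both are at most $CR_\beta$.

(iv) Since $\omega_k\ge c$ for $k\le n$, the fourth term is at most $C\sum_{k\le n}\gamma_k\Lambda_k\le C\Sigma$.

(v) By Lemma 7(c), $\|f_n-f_0\|_\infty\le\sqrt{2dt_n}$. By Lemma 8(a), for $0<t\le t_n$,

$$\Big|\frac{\mathrm d}{\mathrm dt}p_t[f_0]\Big|=\tfrac12\big|p_t[\langle s_t,\nabla f_0\rangle]\big|\le C\sqrt{d/t}.$$

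The fifth term is thus at most $C\sqrt{dt_n}$, which is at most $C\Sigma$ by (19) and (iv).

*Step 4: the sum $\Sigma$.* We have

$$\Sigma\le C\sum_{k\le N}\frac{\omega_k}k\sqrt{t_k(d+\log k)} .$$

If $\beta=1$, splitting at $k=d$ gives

$$\Sigma\le C\sqrt{T/N}\Big(\sum_{k\le d}\sqrt{2d/k}+d\sum_{k>d}k^{-3/2}\big(\sqrt d+\sqrt{\log k}\big)\Big)\le CR_1 .$$

If $\beta=3$, then

$$\Sigma\le Cd\sqrt{(d+\log N)T}\,N^{-3/2}\sum_{k\le N}k^{-1/2}\le CR_3 .$$

Altogether $(q_0-p_0)[f_0]\le C(D\mathsf E+R_\beta)$. Taking the supremum over $f_0$ concludes the proof. ∎

## G Proof of Theorem 3

Here $C_*$ depends only on $\mathcal M$ and $p_0$. We may assume that $\mathtt M\le1$ and that $\gamma$ is small in terms of $\mathcal M$ and $p_0$.

We use standard estimates for the heat semigroup on a compact manifold. First, $p_t\ge\min p_0$ and $\|p_t-1\|_{\mathrm C^4}\le C_*\mathrm e^{-\lambda_1t}$ for $t\ge0$. Second, if $g$ is smooth and $\mu[g]=0$, then

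$$\|P_tg\|_{\mathrm C^j}\le C_*\big(1+t^{-(j-1)/2}\big)\,\mathrm e^{-\lambda_1t}\,\mathrm{Lip}(g),\qquad1\le j\le4.\tag{20}$$

For $t\le1$, (20) follows by integrating $g(y)-g(x)$ against $\nabla_x^jp_{t|0}(y|x)$, whose norm is at most $C_*t^{-(d+j)/2}\mathrm e^{-\rho(x,y)^2/(C_*t)}$ (see Stroock and Turetsky, 1998). For $t\ge1$ it follows from the spectral gap.

**Total variation.** Both $a(t)$ and $\|\alpha_t\|_2$ are at most $C_*\mathrm e^{-\lambda_1t}$. So every step $k\ge2$ is admissible, with

$$\zeta_k\le C_*\gamma^3\mathrm e^{-\lambda_1t_k},\qquad\eta_k\le C_*\gamma^2\mathrm e^{-\lambda_1t_k}.$$

Proposition 12 gives, for all $k\ge1$,

$$\delta_k:=\|q_k-p_{t_k}\|_{\mathrm{TV}}\le C_*\big(\mathrm e^{-\lambda_1T}+\sqrt T\,\mathtt M+\gamma\big).\tag{21}$$

For step $k=1$, define $b$ as in the proof of Proposition 11. The map $x\mapsto\exp_xb(x)$ is within $C_*\gamma$ of the identity in $\mathrm C^1$, hence is a diffeomorphism. By the change of variables formula, it moves $p_\gamma$ by at most $C_*\gamma$ in total variation. Since also $\|p_{2\gamma}-p_0\|_{\mathrm{TV}}\le C_*\gamma$, we obtain $\|p_\gamma S^b-p_0\|_{\mathrm{TV}}\le C_*\gamma$.

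The bound (14), Lemma 7(a) and Proposition 10 do not involve the probability flow, so they apply to this step too. They give

$$\|p_\gamma Q_1-p_0\|_{\mathrm{TV}}\le C_*(\sqrt\gamma\,\mathtt M+\gamma),\qquad\mathbf W_1(p_\gamma Q_1,p_0)\le C_*\gamma.\tag{22}$$

Together with (21) for $k=1$, this proves (4).

**Wasserstein distance.** Let $f$ be smooth and $1$-Lipschitz with $p_0[f]=0$, and set $f_t=P_t(fp_0)/p_t$. Then

$$p_t[f_t]=0,\qquad\partial_tf_t=\tfrac12\Delta f_t+\langle s_t,\nabla f_t\rangle .$$

By (20), $\|f_t\|_{\mathrm C^1}\le C_*\mathrm e^{-\lambda_1t}$ and $\|f_t\|_{\mathrm C^4}+\|\partial_t^2f_t\|_\infty\le C_*(1+t^{-3/2})\mathrm e^{-\lambda_1t}$.

Let $r_k=Q_kf_{t_{k-1}}-f_{t_k}$. We claim that

$$\|r_k\|_\infty\le C_*\mathrm e^{-\lambda_1t_k}\big\{\gamma\mathtt M+\gamma^2(1+t_k^{-3/2})\big\}.\tag{23}$$

For $k=1$ this holds because $Q_1f$ and $f_\gamma$ are both within $C_*\sqrt\gamma$ of $f$. For $k\ge2$, Lemma 7(a) lets us replace $\hat s_k$ by $s_{t_k}$ at the cost of the first term. A fourth-order Taylor expansion along geodesics gives

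$$G^{\gamma s_{t_k}}\varphi=\varphi+\gamma\big(\tfrac12\Delta\varphi+\langle s_{t_k},\nabla\varphi\rangle\big)+O(\gamma^2\|\varphi\|_{\mathrm C^4}).$$

Take $\varphi=f_{t_{k-1}}$, use $|s_{t_k}-s_{t_{k-1}}|\le C_*\gamma$, and compare with the Taylor expansion of $f_t$ in time. This proves (23). In particular, $\sum_k\|r_k\|_\infty\le C_*(\mathtt M+\sqrt\gamma)$.

Telescoping and $p_t[f_t]=0$ give

$$q_0[f]=(\mu-p_T)[f_T]+\sum_k(p_{t_k}Q_k-p_{t_{k-1}})[f_{t_{k-1}}]+\sum_k(q_k-p_{t_k})[r_k].$$

The first term is at most $C_*\mathrm e^{-2\lambda_1T}$. By (22) and Proposition 11, the second is at most

$$C_*\gamma+C_*\sum_{k\ge2}\mathrm e^{-\lambda_1t_k}\gamma(\gamma+\mathtt M)\le C_*(\gamma+\mathtt M).$$

By (21), (23) and $\delta_k\le1$, the third is at most

$$C_*\mathtt M+C_*\sqrt\gamma\,\big(\mathrm e^{-\lambda_1T}+\sqrt T\,\mathtt M+\gamma\big).$$

Since $2\sqrt\gamma\,\mathrm e^{-\lambda_1T}\le\gamma+\mathrm e^{-2\lambda_1T}$, (5) follows. ∎

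## H Proof of Theorem 2

We construct data that put half of their mass on a finite set, and show that the output of the sampler is nevertheless almost uniform.

*Step 1: a criterion for staying uniform.* Let

$$\mathcal S=\sum_{k=1}^N\mu\big[\min(1,\gamma_k|s_{t_k}|^2)\big].$$

We claim that any sampler with $|\hat s_k|\le|s_{t_k}|$ satisfies

$$\|q_0-\mu\|_{\mathrm{TV}}\le\mathcal S+\sqrt{\mathcal S}.\tag{24}$$

Consider the auxiliary chain whose drift is set to zero on $\mathsf B_k=\{\gamma_k|s_{t_k}|^2>1\}$. The driftless chain has uniform marginals, so its relative entropy with respect to the auxiliary chain is at most $\mathcal S/2$. By Pinsker's inequality, the two path laws are within $\sqrt{\mathcal S}/2$ in total variation.

The auxiliary chain therefore lies in $\mathsf B_k$ at some step $k$ with probability at most $\mathcal S+\sqrt{\mathcal S}/2$. Outside this event, it coincides with the sampler driven by the same noise. This proves (24).

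*Step 2: a random codebook.* Assume first that $j=1$. Draw $n$ uniformly from $\{2^{d+1},2^{d+2},\dots,2^{2d}\}$. Then draw $x_1,\dots,x_n$ independently from $\mu$, and set

$$p_0=\frac12\mu+\frac1{2n}\sum_{i=1}^n\delta_{x_i}.$$

Let $\phi_t$ be the density of $\sqrt tZ$ modulo $\mathbb Z^d$. It is even, and $\mu[|\nabla\phi_t|^2/\phi_t]\le d/t$ by Cauchy–Schwarz. Since $p_t\ge1/2$, translation invariance gives $\mathbb E\mathcal S\le\sum_kF_k$, where

$$F_k=\mathbb E\min\Big(1,\ \gamma_k\Big|\frac1n\sum_{i=1}^n\nabla\phi_{t_k}(x_i)\Big|^2\Big).$$

We bound $F_k$ in three ways, writing $t=t_k$, $\gamma=\gamma_k\le t$ and $\phi=\phi_t$.

(a) *All times.* Let $z>0$. Summing a geometric series over the $d$ values of $n$,

$$\mathbb P\big(\exists i:\phi(x_i)>zn\big)\le\frac1d\,\mu\Big[\sum_nn\,\mathbf 1\{n<\phi/z\}\Big]\le\frac2{zd}.$$

Given $n$, the vectors $\nabla\phi(x_i)\mathbf 1\{\phi(x_i)\le zn\}$ are independent. They are centred because $\phi$ is even. The second moment of their average is therefore

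$$\frac1d\,\mu\Big[|\nabla\phi|^2\sum_n\frac1n\mathbf 1\{n\ge\phi/z\}\Big]\le\frac{2z}d\,\mu\big[|\nabla\phi|^2/\phi\big]\le\frac{2z}t .$$

Thus $F_k\le2/(zd)+2z\gamma/t$. Optimizing over $z$ gives $F_k\le4\sqrt{\gamma/(dt)}$.

(b) *Small times.* Use $\min(1,x^2)\le|x|^{1/2}$, subadditivity of the square root, and Hölder's inequality:

$$F_k\le2^d\gamma^{1/4}\mu[|\nabla\phi|^{1/2}]\le2^dd^{1/4}\mu[\phi^{1/3}]^{3/4}.$$

Subadditivity of the cube root gives $\mu[\phi^{1/3}]\le(\sqrt3(2\pi t)^{1/3})^d$. So there is a universal $t_*\in(0,1)$ such that $F_k\le d^{1/4}2^{-d}\le1/d$ for $t\le t_*$.

(c) *Large times.* For $t>1$, Parseval's identity gives

$$F_k\le\gamma\,2^{-d}\mu[|\nabla\phi|^2]=\gamma\,2^{-d}\sum_{m\in\mathbb Z^d}4\pi^2|m|^2\mathrm e^{-4\pi^2|m|^2t}\le80\,\gamma\,\mathrm e^{-4\pi^2t}.$$

These terms sum to at most $160\,\mathrm e^{-4\pi^2}<10^{-10}$.

At most $cd$ of the times are at most $1$, and $\sum_{t_*<t_k\le1}\gamma_k/t_k\le1/t_*$. Combining (a), (b), (c) and Cauchy–Schwarz,

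$$\mathbb E\mathcal S\le c+4\sqrt{c/t_*}+10^{-10}.$$

This is less than $1/200$ for a small universal $c$. Fix a realization with $\mathcal S<1/200$. By (24), $\|q_0-\mu\|_{\mathrm{TV}}\le1/10$.

*Step 3: a separating function.* Let $r=\sqrt d/140$ and $f(y)=\min\{r,\min_i\rho(y,x_i)\}$. The union of the balls of radius $r$ around the $x_i$ has volume at most $4^d(2\pi\mathrm e\,r^2/d)^{d/2}\le1/8$. Hence

$$q_0[f]-p_0[f]\ge r\Big(\frac78-\frac1{10}-\frac12\Big)>\frac{\sqrt d}{600}.$$

If $p_0$ is replaced by $p_0P_\sigma$, both $\mathcal S$ and $p_0[f]$ are continuous at $\sigma=0$. The conclusion therefore also holds for the smooth positive density $p_0P_\sigma$ with $\sigma$ small.

*Step 4: rescaling.* For general $j$, let $\bar p_0$ and $f$ be the density and test function constructed for the grid $(j^2t_k)$. Set $p_0(x)=\bar p_0(jx)$. Then $p_t(x)=\bar p_{j^2t}(jx)$, so $\mathcal S$ is unchanged. Applying (24) and Step 3 to the $1$-Lipschitz function $x\mapsto f(jx)/j$ gives $\mathbf W_1(q_0,p_0)\ge\sqrt d/(600j)$. ∎
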